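# Achievable Fairness From Few Models: Optimal Rates for the Whole Accuracy-Fairness Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracing the trade-off between accuracy and $K$ fairness gaps usually means training one model for each vector of penalties. A grid of $m$ models leaves an error of order $m^{-2/K}$. Loss-conditional training (You Only Train Once, or YOTO) replaces the grid by one model, but its guarantee assumes an unspecified amount of capacity. We determine what the frontier costs, for arbitrary model classes and feature distributions.

For the loss averaged over penalties, $m$ training runs and a fixed rule for combining their decisions come within $\widetilde O(m^{-2})$ of retraining at every penalty. The exponent does not depend on $K$ and is optimal. For a guarantee at every point of the frontier, we prove an equivalence with a problem in incidence geometry. With two gaps, such as the two components of equalized odds, the optimal error is $m^{-5/3+o(1)}$. For every $K$ it is polynomially smaller than $1/m$. The lower bounds apply to all loss-conditional architectures with the storage of $m$ models.

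## 1 Introduction

How much fairness can be had at a given accuracy depends on the dataset and the model class. Taufiq, Ton and Liu [1] therefore argue for computing the entire trade-off before choosing a requirement. To avoid repeated training, they fit one YOTO model [2], which receives the fairness penalty as an input. Their lower confidence bound contains the unknown gap $\Delta$ between this model and the true frontier. They note that the capacity assumption behind YOTO is hard to check, and ask for bounds on $\Delta$ under weaker conditions.

The issue grows with the number of fairness gaps. Consider a lender who compares four groups with a reference group, so that there are four penalties. Halving the error of a grid then takes four times as many models. A single conditional model avoids the grid, but it might have to be as large as all the grid models together. This leads to our question:

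> *How many models' worth of training, or of capacity, does the whole accuracy-fairness frontier of a class $\mathcal H$ require?*

Two general methods are known. Selecting or mixing among $m$ trained models approximates a convex body by a polytope, with error $m^{-2/K}$ [3, 4]. The boosting argument behind multicalibration and omniprediction combines $m$ models with error $m^{-1/2}$ [5–8]. The table compares these rates with ours, ignoring factors $m^{o(1)}$.

| Guarantee | Selecting or mixing | Boosting | This paper |
|---|---|---|---|
| Average over penalties, any $K$ | $m^{-2/K}$ | $m^{-1/2}$ | $m^{-2}$, optimal |
| Every point, $K=2$ | $m^{-1}$ | $m^{-1/2}$ | $m^{-5/3}$, optimal |
| Every point, $K\ge3$ | $m^{-2/K}$ | $m^{-1/2}$ | between $m^{-1-\frac2{K+1}}$ and $m^{-1-\frac2{2K-1}}$ |

We make three contributions.

- **The number of gaps does not affect the training exponent.** For the YOTO objective, $\widetilde\Theta(\varepsilon^{-1/2})$ trained models are necessary and sufficient for error $\varepsilon$ (Theorem 1). The combining rule uses no data and works with any training procedure.
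- **The uniform rate is a geometric quantity.** We characterize it up to logarithmic factors for all $K$ (Theorem 2) and find its exponent for $K\le2$ (Corollary 3). The case $K=2$ uses an incidence theorem developed for Heilbronn's triangle problem.
- **Parameter sharing cannot improve these rates in the worst case** (Theorem 4).

## 2 Preliminaries

**Notation.** A data point is $(X,A,Y)$, with features $X\in\mathcal X$, a finite-valued sensitive attribute $A$ and a label $Y\in\{0,1\}$. The class $\mathcal H$ consists of classifiers $h:\mathcal X\to\{0,1\}$. A randomized classifier $f:\mathcal X\to[0,1]$ gives a probability of acceptance. All maps are measurable, and $|\cdot|$ is the Euclidean norm.

**Fairness gaps.** We fix the law of $(A,Y)$ and $K$ signed gaps
$$\Phi_k(f)=\mathbb E[f(X)\phi_k(A,Y)],\qquad \mathbb E\phi_k=0.$$
Demographic parity (DP) corresponds to $\phi=\mathbb 1\{A=1\}/\mathbb P(A=1)-\mathbb 1\{A=0\}/\mathbb P(A=0)$. Equalized opportunity (EOP) is the same contrast conditional on $Y=1$. Equalized odds (EO) has two gaps, one for each label, and we allow them separate tolerances.

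### 2.1 Problem setup

Put $d=K+1$, $V=(2Y-1,-\phi_1,\dots,-\phi_K)$, and $\theta(\lambda)=(1,\lambda)$ for $\lambda\in\Lambda=[0,1]^K$. The penalized loss is
$$\mathcal L_\lambda(f)=1-\operatorname{acc}(f)+\sum_k\lambda_k\Phi_k(f)=\mathbb P(Y=1)-\mathbb E\big[f(X)\langle\theta(\lambda),V\rangle\big].\tag{1}$$
Write $\operatorname{gap}_\lambda(f)=\mathcal L_\lambda(f)-\inf_{h\in\mathcal H}\mathcal L_\lambda(h)$.

A *loss-conditional classifier* is a family $(f_\lambda)_{\lambda\in\Lambda}$. Its YOTO objective is $\mathbb E_{\lambda\sim p}\mathcal L_\lambda(f_\lambda)$, where the density $p$ is bounded above and below by positive constants.

A *stack* is a list of classifiers $h_1,\dots,h_m$. Its *combinations* are the randomized classifiers $g(h_1(x),\dots,h_m(x))$ with $g:\{0,1\}^m\to[0,1]$. The stack *$\varepsilon$-covers* $\mathcal H$ if, for each $h\in\mathcal H$, some combination $f$ satisfies
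$$\operatorname{acc}(f)\ge\operatorname{acc}(h)-\varepsilon,\qquad|\Phi_k(f)|\le|\Phi_k(h)|+\varepsilon\quad\text{for all }k.$$
Let $\varepsilon_K(m)$ be the infimum of the $\varepsilon$ such that, for every law of $X$ given $(A,Y)$, every class is $\varepsilon$-covered by $m$ of its members.

Our upper bounds use only that $V$ is bounded. By a linear change of $V$, they apply to any bounded box of penalties, including negative ones. The lower bounds require that no gap is redundant.

**Assumption 1 (lower bounds only).** The origin is an interior point of the convex hull of the support of $V$.

If all pairs $(a,y)$ have positive probability, this holds for DP, for EOP, for EO, and for the $K$ DP gaps between $K$ groups and a reference group.

Constants $c,C>0$ may depend on $K$, $p$ and the law of $V$. They never depend on $\mathcal H$, $\mathcal X$ or the conditional law of $X$.

**High-level road map.** Step 1 shows that each model in a large collection can be replaced by a combination of the others, at a very small total cost. Step 2 turns this into upper bounds and gives the matching lower bounds. All proofs are in Appendix A.

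## 3 Methodology

### 3.1 Step 1: Replacing each model by the others

Suppose first that all trained models are Bayes optimal. At a point $x$, the model with penalty $\lambda$ reveals the sign of $\langle\theta(\lambda),v\rangle$, where $v=\mathbb E[V\mid X=x]$. In any fixed dimension, $m$ such signs predict the decision at all but about a $1/m$ fraction of penalties. Each mistake costs about $1/m$, which suggests the rate $m^{-2}$.

Actual models can produce any pattern of decisions, and the decision at a new penalty may be unpredictable. However, by (1), the total loss of decisions $b_1,\dots,b_n$ at penalties $\lambda^1,\dots,\lambda^n$ depends only on the vector $\sum_ib_i\theta(\lambda^i)$. It is enough to preserve this vector.

For $u,w,x\in\mathbb R^d$, define
$$j_{u,w}(x)=\langle u,x\rangle_++\langle w,x\rangle_+-\langle u+w,x\rangle_+ .$$
This equals $\min(|\langle u,x\rangle|,|\langle w,x\rangle|)$ if the two inner products have opposite signs, and zero otherwise. It is the cost, in direction $x$, of being unable to distinguish individuals with conditional means $u$ and $w$. Multiplying $u$ or $w$ by a number in $[0,1]$ cannot increase it.

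Call vectors $x_1,\dots,x_n$ in the unit ball *$(\kappa,\delta)$-spread* if
$$\max_ij_{u,w}(x_i)\le\frac1\kappa\sum_ij_{u,w}(x_i)+\delta\qquad\text{whenever }|u|,|w|\le1.$$

**Lemma 1 (leave-one-out replacement).** There is a constant $C_d$ with the following property. Let $n\ge2$ and $\delta\ge1/n$, and let $x_1,\dots,x_n$ be $(C_d\log n,\delta)$-spread. Then there are maps $g_i:\{0,1\}^n\to[0,1]$, with $g_i$ independent of the $i$th coordinate, such that
$$\Big|\sum_{i=1}^n\big(b_i-g_i(b)\big)x_i\Big|\le C_d\,\delta\log n\qquad\text{for every }b\in\{0,1\}^n.$$
The maps can be defined for all tuples $(x_i)$, spread or not, measurably and equivariantly under permutations of the indices.

When $\delta$ is small, the total error of all $n$ replacements is far below the effect of one wrong decision.

### 3.2 Step 2: Rates for the whole frontier

#### 3.2.1 Average over penalties

Let $h_\lambda$ be the classifier that some training procedure returns at penalty $\lambda$. The procedure may use surrogate losses and may stop far from an optimum. We assume no continuity in $\lambda$.

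**Theorem 1.** Let $m\ge2$.

(a) There are a density $\nu$ on $\Lambda$ and a $[0,1]$-valued rule $G$, depending only on $m$, $K$ and $p$, with the following property. Draw $\lambda^1,\dots,\lambda^m$ independently from $\nu$, and set
$$f_\lambda(x)=G\big(\lambda;\ \lambda^1,\dots,\lambda^m;\ h_{\lambda^1}(x),\dots,h_{\lambda^m}(x)\big).$$
For every data distribution and every family $(h_\lambda)$,
$$\Big|\,\mathbb E_{\lambda^1,\dots,\lambda^m}\,\mathbb E_{\lambda\sim p}\big[\mathcal L_\lambda(f_\lambda)-\mathcal L_\lambda(h_\lambda)\big]\Big|\le\frac{C(\log m)^{2K+2}}{m^2}.$$

(b) Under Assumption 1, there are a distribution and a class $\mathcal H$ such that $\mathbb E_{\lambda\sim p}\operatorname{gap}_\lambda(f_\lambda)\ge cm^{-2}$ whenever all the $f_\lambda$ are combinations of the same $m$ members of $\mathcal H$.

The decisions must be combined individual by individual to obtain this rate. If $\mathbb E[V\mid X]$ is uniform on a ball centred at zero, the Bayes model for $\lambda'$ has excess loss of order $|\lambda-\lambda'|^2$ at $\lambda$. Selecting or mixing among $m$ such models then leaves an average excess of at least $cm^{-2/K}$.

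#### 3.2.2 Every point of the frontier

An auditor may ask about any operating point, so we also want a uniform guarantee. The obstruction is a collection of penalties, each needing a distinction between individuals that the others hardly need.

**Definition.** A *$\delta$-system of size $M$* consists of penalties $\lambda^1,\dots,\lambda^M\in\Lambda$ and vectors $u_i,w_i$ in the unit ball such that, with $\theta_i=\theta(\lambda^i)$,
$$\langle u_i,\theta_i\rangle=\delta=-\langle w_i,\theta_i\rangle,\qquad\sum_{l\ne i}j_{u_i,w_i}(\theta_l)\le\delta/8\qquad\text{for all }i.$$
Let $\delta_K(M)$ be the supremum of the $\delta$ for which such a system exists.

Geometrically, each $\lambda^i$ lies well inside a double wedge that the other points nearly avoid. The next theorem shows that this is the only obstruction.

**Theorem 2.** For all sufficiently large $m$,
$$\frac cm\,\delta_K(2m)\ \le\ \varepsilon_K(m)\ \le\ \frac{C\log^2m}m\,\delta_K\Big(\Big\lceil\frac{cm}{\log^3m}\Big\rceil\Big).$$
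The lower bound uses Assumption 1. In the upper bound, the combination reproduces the accuracy and every signed gap of the given $h\in\mathcal H$ to within the stated error.

**Corollary 3.** Under Assumption 1,
$$\varepsilon_1(m)=\widetilde\Theta(m^{-2}),\qquad\varepsilon_2(m)=m^{-5/3+o(1)},$$
and for $K\ge3$,
$$m^{-1-\frac2{K+1}-o(1)}\le\varepsilon_K(m)\le m^{-1-\frac2{2K-1}+o(1)}.$$

Thus $\varepsilon^{-3/5+o(1)}$ models cover all trade-offs between accuracy and the two EO gaps, and some classes need that many. For any fixed number of gaps, $o(1/\varepsilon)$ models suffice.

This also bounds the gap studied in [1]. Let $\Phi_{\rm fair}$ be their DP, EOP or EO violation, with its components among our gaps. Let $\tau^*(\psi)$ be its minimum over members of $\mathcal H$ with accuracy at least $\psi$. For each attainable $\psi$, an $\varepsilon$-covering stack has a combination $f$ with accuracy at least $\psi-\varepsilon$ and violation at most $\tau^*(\psi)+\varepsilon$. If $\tau^*$ is $L$-Lipschitz, as assumed in [1], then
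$$\Delta(f)=\Phi_{\rm fair}(f)-\tau^*(\operatorname{acc}(f))\le(1+L)\varepsilon.$$

#### 3.2.3 The capacity of a single model

A YOTO network shares parameters across penalties, so it might be much smaller than a stack. We model an architecture stored in $S$ bits as an arbitrary set of at most $2^S$ loss-conditional classifiers.

**Theorem 4.** Suppose that Assumption 1 holds, and let $m,s\ge1$. There is a class $\mathcal H$ of at most $8m2^s$ classifiers, on a finite feature space, with the following property. For every set $\mathcal F$ of at most $2^{ms}$ loss-conditional classifiers, there is a distribution under which every $f\in\mathcal F$ satisfies
$$\mathbb E_{\lambda\sim p}\operatorname{gap}_\lambda(f_\lambda)\ge cm^{-2}.$$
For another such class, the same holds with the conclusion
$$\sup_\lambda\operatorname{gap}_\lambda(f_\lambda)\ge c\,\delta_K(8m)/m.$$
Both statements remain true if the loss penalizes $|\Phi_k|$ in place of $\Phi_k$.

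For large $s$, one member of $\mathcal H$ takes about $s$ bits. A stack takes about $ms$ bits, because its combining rule can be tabulated on a grid of penalties in space independent of $s$. Stacks therefore attain the best worst-case exponent among all architectures of their size.

## 4 Related works

Loss-conditional training is due to Dosovitskiy and Djolonga [2], whose guarantee assumes sufficient capacity. It was adapted to fairness in [1]. Agarwal et al. [3] reduce fair classification to cost-sensitive problems and discuss grid search over the multipliers.

Omnipredictors [6], obtained from multicalibration [5], can be post-processed for many losses. Hu et al. [7] and Globus-Harris et al. [8] extend this to fairness constraints. In our setting their potential argument says that a model beating all current combinations by $\varepsilon$ increases $\mathbb E|\mathbb E[V\mid\text{stack}]|^2$ by $c\varepsilon^2$. This gives $O(\varepsilon^{-2})$ models. Those works also treat broader families of losses than ours.

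Combining trained models goes back to Wolpert [9], and FADE [10] uses ensembles to explore fairness trade-offs. Langford and Zadrozny [11] recover probabilities from cost-sensitive decisions. The closest work is that of Gibbs and Tibshirani [12], who ensemble models trained on a one-dimensional grid of costs. They optimize the sample size and allow a discretization error of $1/m$. We optimize the number of models, with costs of any dimension.

Our proofs draw on leave-one-out prediction [13], the approximation of zonoids [14], the stability of approximately affine functions [15], and Clarkson's sampling argument [16]. Corollary 3 rests on the incidence theorem of Cohen, Pohoata and Zakharov [17], and on Pohoata's construction showing that it is sharp [18]. Our contribution there is the reduction in both directions.

## 5 Discussion and Limitations

Combining decisions removes the number of fairness gaps from the exponent of the training cost. For error $\varepsilon$ in the YOTO objective, about $\varepsilon^{-1/2}$ training runs suffice. In the worst case, a single conditional model needs the storage of that many separate models.

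**Limitations.** We do not determine the uniform exponent for $K\ge3$; Theorem 2 reduces it to finding the order of $\delta_K$. Theorem 2 counts the models that are kept, and choosing them uses the distribution and additional training runs. Theorem 1 counts all runs, but controls a signed average, in expectation over the sampled penalties. Constants and logarithmic factors grow with $K$, and we have not optimized the running time of the combining rule. Combinations are randomized and need not lie in $\mathcal H$. Finally, the lower bounds are worst-case and are compatible with the good empirical performance reported in [1].

## A Proofs

### A.1 Proof of Lemma 1

Assign the indices independently and uniformly to three blocks $B_0,B_1,B_2$. Blocks 1 and 2 will exchange their weighted sums of decisions. Block 0 will supply an offset that makes the exchange feasible.

Fix $b\in\{0,1\}^n$. The function $\ell_i(u)=\langle u,x_i\rangle_+-b_i\langle u,x_i\rangle$ is nonnegative and sublinear. For $r=1,2$, put
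$$Z_r=\sum_{i\in B_r}[0,1]x_i,\qquad y_r=\sum_{i\in B_r}b_ix_i,\qquad N_r(u)=\sum_{i\in B_r}\langle u,x_i\rangle_+ .$$
Then $N_r$ is the support function of $Z_r$. Let $L_r(u)=\sum_{i\in B_r}\ell_i(u)=N_r(u)-\langle y_r,u\rangle$ and $F=N_1-N_2$.

For $a\in[0,\infty)^n$, let $T_q(a)$ be the sum of the entries indexed by $B_0$ after deleting the $q$ largest of them. Then $T_q$ is monotone, and
$$T_q(a)=\int_0^\infty\big(\#\{i\in B_0:a_i>t\}-q\big)_+dt,\qquad T_{q+q'}(a+a')\le T_q(a)+T_{q'}(a').$$

**A good partition.** Consider all sets $R=\{i:\ell_i(u)>t\}$ and $R=\{i:j_{u,w}(x_i)>t\}$, with $t\ge0$. They are determined by the signs of the $4n$ linear forms $\pm\langle u,x_i\rangle-t$ and $\pm\langle w,x_i\rangle-t$ in $(u,w,t)$. Hence there are at most $n^{O(d)}$ of them.

Set $\alpha=1/(32d)$. By Hoeffding's inequality, for a given set and block, the bound
$$\big||R\cap B_r|-|R|/3\big|\le\alpha|R|+q\tag{2}$$
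fails with probability at most $2e^{-8\alpha q}$. Choose an integer $q=O_d(\log n)$, independent of $b$, such that (2) holds for all sets and all three blocks with probability at least $1-n^{-2}$. Call such a partition *good*.

Put $Q=3q(d+1)$ and $\delta'=3d(q+Q)\delta$. Take $C_d$ large enough that $C_d\log n\ge(q+Q)/\alpha$. Define the positively homogeneous function
$$\rho(u)=\tfrac12T_{3q}(\ell(u))+\delta'|u|.$$
For a good partition, (2) gives $|R\cap B_0|\le2|R\cap B_r|+3q$. Integrating over $t$ yields
$$\rho(u)\le L_r(u)+\delta'|u|,\qquad r=1,2.\tag{3}$$

**The function $F$ is nearly additive.** Suppose that the partition is good, and fix $u,w$. Write $j_i=j_{u,w}(x_i)$, $J=\sum_ij_i$ and $J_r=\sum_{i\in B_r}j_i$. Let $E=(q+Q)\delta\max(|u|,|w|)$.

The spread condition and homogeneity give $(q+Q)\max_ij_i\le\alpha J+E$. Integrating (2) over $0\le t\le\max_ij_i$ gives $|J_r-J/3|\le\alpha J+q\max_ij_i$. Therefore
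$$|J_1-J_2|\le4\alpha J+2E,\qquad T_Q(j)\ge J_0-Q\max_ij_i\ge J/4-E.$$
Since $F(u)+F(w)-F(u+w)=J_1-J_2$, we obtain
$$|F(u)+F(w)-F(u+w)|\le16\alpha T_Q(j)+3E.\tag{4}$$

Now take $u_1,\dots,u_a$ with $a\le d+1$. Apply (4) to each of the at most $d$ pairs $(u,w)=(u_1+\dots+u_{e-1},u_e)$. For each pair,
$$j_i=\ell_i(u)+\ell_i(w)-\ell_i(u+w)\le\sum_{e=1}^a\ell_i(u_e),$$
so $T_Q(j)\le\sum_eT_{3q}(\ell(u_e))$. Summing and using $16\alpha d=1/2$ gives
$$\Big|F\Big(\sum_eu_e\Big)-\sum_eF(u_e)\Big|\le\sum_e\rho(u_e).\tag{5}$$

**The offset.** For a good partition, we claim that some $z\in\mathbb R^d$ satisfies
$$|F(u)-\langle z,u\rangle|\le\rho(u)\qquad\text{for all }u.\tag{6}$$
These are linear inequalities in $z$, and those for the coordinate vectors define a compact set. By Helly's theorem it suffices to satisfy any $d+1$ of them.

Suppose that some $d+1$ are inconsistent. By Farkas' lemma and positive homogeneity, there are vectors $u_e,w_e$, at most $d+1$ in total, such that
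$$\sum u_e=\sum w_e=:v,\qquad\sum(F+\rho)(u_e)<\sum(F-\rho)(w_e).$$
By (5), the left side of the inequality is at least $F(v)$ and the right side is at most $F(v)$. This contradiction proves the claim.

For any partition, let $z$ be the solution of (6) of least norm, or zero if there is none. It depends on $b$ only through the coordinates in $B_0$.

**The exchange.** For a good partition, (3) and (6) give
$$\operatorname{dist}(y_1-z,Z_2)=\sup_{|u|\le1}\big[F(u)-\langle z,u\rangle-L_1(u)\big]\le\delta',$$
$$\operatorname{dist}(y_2+z,Z_1)=\sup_{|u|\le1}\big[\langle z,u\rangle-F(u)-L_2(u)\big]\le\delta'.$$
For any partition, choose $(\gamma_i)_{i\in B_2}\in[0,1]^{B_2}$ so that $\sum_{B_2}\gamma_ix_i$ is nearest to $y_1-z$. Choose $(\gamma_i)_{i\in B_1}\in[0,1]^{B_1}$ so that $\sum_{B_1}\gamma_ix_i$ is nearest to $y_2+z$. Break ties by least norm. No $\gamma_i$ depends on $b_i$.

The offsets cancel, so $|\sum_{i\notin B_0}(b_i-\gamma_i)x_i|\le2\delta'$ for a good partition. This norm is always at most $n$. Define $g_i(b)=\mathbb E[\gamma_i\mid i\notin B_0]$, averaging over partitions. Then
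$$\tfrac23\Big|\sum_i(b_i-g_i(b))x_i\Big|\le2\delta'+1/n=O_d(\delta\log n).$$
The construction is defined for all tuples, is semialgebraic, and treats the indices symmetrically. ∎

### A.2 Proof of Theorem 1(a)

Let $n=m+1$ and $r_k(\lambda)=\min(\lambda_k,1-\lambda_k)$. We sample more densely near the boundary of $\Lambda$, using
$$\omega(\lambda)=\prod_k\big(r_k(\lambda)+1/n\big),\qquad Z=\int_\Lambda\frac{d\lambda}{\omega(\lambda)},\qquad\nu=\frac1{Z\omega}.$$
Each factor of $\omega$ is at most 1, and $1\le Z\le(2\log n)^K$.

Set $x(\lambda)=c_0\,p(\lambda)\omega(\lambda)\theta(\lambda)$ with $c_0=1/(\sqrt d\sup p)$, so that $|x(\lambda)|\le\omega(\lambda)\le1$. Draw $\lambda^0,\dots,\lambda^m$ independently from $\nu$, and let $x_i=x(\lambda^i)$. Put $\delta=C_1Z\log n/n$ for a large constant $C_1$.

**The vectors are spread with high probability.** Let $\mathcal D$ be the family of intersections of an axis-parallel box with three halfspaces. Its growth function $\Pi$ is polynomial. For the empirical measure $\nu_n$, the relative Vapnik–Chervonenkis inequality [19] states that
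$$\mathbb P\Big(\exists D\in\mathcal D:\ \nu(D)-\nu_n(D)>\xi\sqrt{\nu(D)}\Big)\le4\Pi(2n)e^{-n\xi^2/4}.$$
Hence, with probability at least $1-n^{-2}$, every $D\in\mathcal D$ with $\nu(D)\ge C\log n/n$ contains at least $n\nu(D)/2$ sample points. We work on this event.

Fix $|u|,|w|\le1$. Suppose that $j^*=\max_ij_{u,w}(x_i)$ exceeds $\delta$ and is attained at $\lambda^*$. Let $t=j_{u,w}(\theta(\lambda^*))$. Then $t\ge j^*>\delta$. Also $\omega(\lambda^*)\ge j^*>2/n$, so $r_k(\lambda^*)>1/n$ for all $k$.

We need a lower bound on $\sum_ij_{u,w}(x_i)$. We may therefore shrink one of $u,w$, and exchange them if necessary, so that
$$\langle u,\theta(\lambda^*)\rangle=t=-\langle w,\theta(\lambda^*)\rangle.$$
Let $B$ be the box centred at $\lambda^*$ with half-sides $r_k(\lambda^*)/2$. On $B$ we have $\omega\asymp\omega(\lambda^*)\asymp\operatorname{vol}(B)$. Consider
$$D=\{\lambda\in B:\ |\langle u+w,\theta(\lambda)\rangle|\le t/2,\ \ \langle u,\theta(\lambda)\rangle\ge t\}.$$

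For $\lambda$ uniform on $B$, the variable $\langle u+w,\theta(\lambda)\rangle$ is a sum of independent centred uniform variables. It is thus symmetric and unimodal, and it is bounded by a constant. So the first condition has probability at least $ct$. Reflection through $\lambda^*$ preserves that condition and reverses the sign of $\langle u,\theta(\lambda)\rangle-t$. Hence $\operatorname{vol}(D)\ge ct\operatorname{vol}(B)$, and $\nu(D)\ge ct/Z\ge cC_1\log n/n$.

On $D$ we have $j_{u,w}(\theta(\lambda))\ge t/2$, and so $j_{u,w}(x(\lambda))\ge cj^*$. Therefore $\sum_ij_{u,w}(x_i)\ge cC_1j^*\log n$. For large $C_1$, the vectors are $(C_d\log n,\delta)$-spread.

**The combining rule.** Let $G$ be the map $g_0$ of Lemma 1, with $\lambda^0=\lambda$. It does not use $b_0$, so it needs no model trained at $\lambda$.

Take $b_i=h_{\lambda^i}(X)$. Exchangeability, Lemma 1, and the trivial bound $n$ on the exceptional event give
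$$n\,\big|\mathbb E\big[(b_0-g_0(b))\langle x_0,V\rangle\big]\big|=\Big|\mathbb E\Big\langle\sum_i(b_i-g_i(b))x_i,\,V\Big\rangle\Big|\le C\delta\log n.$$
Since $\nu(\lambda)x(\lambda)=(c_0/Z)\,p(\lambda)\theta(\lambda)$, equation (1) shows that the expectation on the left equals
$$\frac{c_0}Z\,\mathbb E_{\lambda^1,\dots,\lambda^m}\mathbb E_{\lambda\sim p}\big[\mathcal L_\lambda(f_\lambda)-\mathcal L_\lambda(h_\lambda)\big].$$
The error is therefore at most $CZ^2\log^2n/n^2$. ∎

### A.3 The upper bound in Theorem 2

The function $\delta_K$ is nonincreasing. The choice
$$\lambda^i=\Big(\tfrac{i-1/2}M,0,\dots,0\Big),\quad u_i=\tfrac12\Big(\tfrac iM,-1,0,\dots,0\Big),\quad w_i=\tfrac12\Big(\tfrac{i-1}M,-1,0,\dots,0\Big)\tag{7}$$
shows that $\delta_K(M)\ge1/(4M)$.

For a large integer $M$, set
$$\kappa=C_d\log M,\qquad I=\lceil\log_2M\rceil,\qquad n_0=\Big\lfloor\frac M{128\kappa I}\Big\rfloor,\qquad\delta=2\delta_K(n_0).$$
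Then $\delta\ge1/M$, and there is no $\delta$-system of size $n_0$.

**Few penalties are isolated.** Let $W$ be a finite set of penalties. Call $\lambda\in W$ *isolated in $W$* if some $|u|,|w|\le1$ satisfy
$$j_{u,w}(\theta(\lambda))>\max\Big\{\delta,\ \frac1{2\kappa}\sum_{\mu\in W}j_{u,w}(\theta(\mu))\Big\}.$$
Shrink the vector with the larger margin at $\lambda$ until the two margins agree, and then shrink both by a common factor. After exchanging them if necessary,
$$\langle u,\theta(\lambda)\rangle=\delta=-\langle w,\theta(\lambda)\rangle,\qquad\sum_{\mu\in W}j_{u,w}(\theta(\mu))\le2\kappa\delta.$$

Retain each isolated point independently with probability $1/(32\kappa)$. Given that $\lambda$ is retained, its sum over the other retained points has mean at most $\delta/16$. That sum is therefore at most $\delta/8$ with probability at least $1/2$. The retained points with this property form a $\delta$-system, so there are fewer than $n_0$ of them. Taking expectations, $W$ has at most $64\kappa n_0$ isolated points.

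**Any $M$ penalties can be weighted to be spread.** Let $W_0=\{\lambda^1,\dots,\lambda^M\}$. For $t=1,\dots,I$, obtain $W_t$ by deleting the isolated points of $W_{t-1}$. Then $|W_I|\ge M/2$.

Let $t_i$ be the last index with $\lambda^i\in W_{t_i}$. Put $\omega_i=2^{t_i-I}$ and $x_i=\omega_i\theta_i/\sqrt d$, so that $\sum_i\omega_i\ge M/2$. Fix $|u|,|w|\le1$.

- If $t_i=0$, then $j_{u,w}(x_i)\le2^{-I}\le\delta$.
- If $t_i\ge1$, then $\lambda^i$ is not isolated in $W_{t_i-1}$, and every point of that set has weight at least $\omega_i/2$. Hence $j_{u,w}(x_i)\le\max\{\delta,\kappa^{-1}\sum_lj_{u,w}(x_l)\}$.

So the $x_i$ are $(\kappa,\delta)$-spread.

Given classifiers $h_{\lambda^i}$, apply Lemma 1 with $b_i=h_{\lambda^i}(X)$. Taking the inner product with $V$ and then expectations gives
$$\sum_i\omega_i\big[\mathcal L_{\lambda^i}(g_i)-\mathcal L_{\lambda^i}(h_{\lambda^i})\big]\le C\delta\log M.$$
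Thus for some $i$, a combination of the other models has loss at $\lambda^i$ at most $\mathcal L_{\lambda^i}(h_{\lambda^i})+\varepsilon_0$, where
$$\varepsilon_0=C\delta\log M/M.\tag{8}$$

**Selecting the stack.** Let $\Lambda_0$ be the grid of spacing $M^{-2}$ in $\Lambda$. For each $\lambda\in\Lambda_0$, choose $h_\lambda\in\mathcal H$ with $\operatorname{gap}_\lambda(h_\lambda)\le M^{-2}$.

Say that $S\subseteq\Lambda_0$ *serves* $\lambda$ if some combination $f$ of $(h_\mu)_{\mu\in S}$ has $\mathcal L_\lambda(f)\le\mathcal L_\lambda(h_\lambda)+\varepsilon_0$. A set serves its own members, and enlarging $S$ preserves this property.

In any set of $2M$ penalties, fewer than $M$ fail to be served by the others. Otherwise $M$ such penalties would contradict (8). Hence, if $|W|\ge2M$, a random $(2M-1)$-subset of $W$ serves a random further element of $W$ with probability at least $1/2$. Some such subset serves at least half of $W$.

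Repeat this on the unserved penalties until fewer than $2M$ remain, and then add those. We obtain $O(M\log M)$ penalties that serve all of $\Lambda_0$. The loss is Lipschitz in $\lambda$ and $M^{-2}\le\varepsilon_0$, so for all $\theta\in\theta(\Lambda)$,
$$\sup_{h\in\mathcal H}\langle\theta,\mathbb E[hV]\rangle\le\max_{f\text{ a combination}}\langle\theta,\mathbb E[fV]\rangle+C\varepsilon_0.\tag{9}$$

Apply the argument to every signed permutation of the coordinates of $V$, and merge the stacks. Then (9) holds on the whole boundary of $[-1,1]^d$. The vectors $\mathbb E[fV]$ form a compact convex set. By separation, each $\mathbb E[hV]$ is within $\ell_1$-distance $C\varepsilon_0$ of that set.

The coordinates of this vector are the accuracy, up to an additive constant, and the negatives of the signed gaps. Taking $M=\lfloor cm/\log m\rfloor$ completes the proof. ∎

### A.4 The lower bounds in Theorems 1, 2 and 4

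**The distribution.** Fix triples $(\lambda^i,u_i,w_i)_{i\le M}$ with $|u_i|,|w_i|\le1$, and a matrix $\sigma\in\{0,1\}^{M\times s}$. Let $v_{it}=u_i$ if $\sigma_{it}=1$, and $v_{it}=w_i$ otherwise. Let $v_0=(K+1,-1,\dots,-1)$. Let $\pi_0$ be the smallest positive probability of a pair $(a,y)$.

For a small constant $\gamma>0$, use the following feature values:

- $(i,t,\pm)$, each with probability $\pi_0/(4Ms)$ and $\mathbb E[V\mid X]=\pm\gamma v_{it}$;
- $x_\pm$, each with probability $\pi_0/4$ and $\mathbb E[V\mid X]=\pm\gamma v_0$;
- $x_\infty$, which receives the remaining mass of each pair $(a,y)$.

Assumption 1 allows these conditional means. The remaining masses are nonnegative because the first two items have total probability $\pi_0$. By symmetry, $\mathbb E[V\mathbb 1\{X=x_\infty\}]=\mathbb EV$. So $x_\infty$ contributes nothing to any gap, and its optimal decision does not depend on $\lambda$.

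For a randomized classifier $f$, let $\bar f_{it}=\frac12\big(f(i,t,+)+1-f(i,t,-)\big)$. Write $a_{it}=\langle v_{it},\theta(\lambda)\rangle$. By (1), the excess loss of $f$ over the Bayes classifier satisfies
$$\operatorname{Exc}_\lambda(f)\ge\frac{c_1}{Ms}\sum_{i,t}\big[(a_{it})_+-\bar f_{it}a_{it}\big],\qquad c_1=\gamma\pi_0/2.\tag{10}$$
Every summand is nonnegative.

**The class.** For $l\le M$ and $b\in\{0,1\}^s$, define $h=h_{l,b}$ as follows. It accepts $x_+$, rejects $x_-$ and acts optimally at $x_\infty$. It accepts exactly one point of each pair $(i,t,\pm)$, according to
$$\bar h_{lt}=b_t,\qquad\bar h_{it}=\mathbb 1\{\langle u_i+w_i,\theta_l\rangle>0\}\quad(i\ne l).$$
These classifiers attain equality in (10). Their gaps are nonnegative, since $x_+$ contributes $\gamma\pi_0/4$ to each gap and the other points contribute at least $-\gamma\pi_0/4$. Write $h_l=h_{l,\sigma_l}$, where $\sigma_l$ is the $l$th row of $\sigma$.

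For classifiers $f^1,\dots,f^M$, define the mismatch
$$e=\frac1{Ms}\sum_{l,t}|\bar f^{\,l}_{lt}-\sigma_{lt}|.$$

**Mismatch costs loss at individual penalties.** Suppose that the triples form a $\delta$-system. At $\lambda^l$, the classifier $h_l$ is optimal on block $l$. Its summands in block $i\ne l$ are at most $j_{u_i,w_i}(\theta_l)$. Hence $\sum_l\operatorname{Exc}_{\lambda^l}(h_l)\le c_1\delta/8$.

Keeping only block $l$ in (10) gives $\sum_l\operatorname{Exc}_{\lambda^l}(f^l)\ge c_1\delta e$. So $e\ge1/4$ implies
$$\max_l\big[\mathcal L_{\lambda^l}(f^l)-\mathcal L_{\lambda^l}(h_l)\big]\ge\frac{c_1\delta}{8M}.\tag{11}$$

**Mismatch costs average loss.** Use the triples (7). Then $h_l$ is Bayes optimal whenever $\lambda_1\in[\frac{l-1}M,\frac lM]$. So $\operatorname{gap}_\lambda=\operatorname{Exc}_\lambda$ for any class containing $h_1,\dots,h_M$.

When $\lambda_1$ lies in the middle half of this interval, $\langle u_l,\theta(\lambda)\rangle$ and $-\langle w_l,\theta(\lambda)\rangle$ are both at least $1/(8M)$. Let $f^l$ be the Lebesgue average of $f_\lambda$ over this slab, which has volume $1/(2M)$. Since (10) is affine in $f$, the condition $e\ge1/4$ implies
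$$\mathbb E_{\lambda\sim p}\operatorname{gap}_\lambda(f_\lambda)\ge\frac{c_1\inf p}{64M^2}.\tag{12}$$

**Stacks.** Take $M=2m$, $s=2$, all rows of $\sigma$ equal to $(0,1)$, and $\mathcal H=\{h_1,\dots,h_M\}$. A stack of $m$ members omits at least half of the $h_l$. If it omits $h_l$, its decisions at $(l,t,\pm)$ do not depend on $t$. Any combination then has average mismatch $1/2$ on block $l$. Thus $e\ge1/4$ for all combinations $f^1,\dots,f^M$.

Averages of combinations are combinations, so (12) proves Theorem 1(b).

For Theorem 2, use a $\delta$-system with $\delta\ge\delta_K(2m)/2$. Suppose that the stack $\varepsilon$-covers $\mathcal H$. Since the gaps of $h_l$ are nonnegative, some combination $f^l$ has $\mathcal L_{\lambda^l}(f^l)\le\mathcal L_{\lambda^l}(h_l)+d\varepsilon$. Now (11) gives $\varepsilon\ge c\,\delta_K(2m)/m$.

**Arbitrary architectures.** Take $M=8m$ and $\mathcal H=\{h_{l,b}\}$. This class does not depend on $\sigma$. Given $f\in\mathcal F$, let $f^l$ be the slab average for the first claim of Theorem 4. For the second claim, let $f^l=f_{\lambda^l}$, using a system with $\delta\ge\delta_K(8m)/2$.

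For uniformly random $\sigma$, the mismatch is an average of $Ms$ independent $[0,1]$-valued variables with mean $1/2$. Hoeffding's inequality gives
$$\mathbb P(e<1/4)\le\exp(-Ms/8)<2^{-ms}.$$
By a union bound, some $\sigma$ has $e\ge1/4$ for every $f\in\mathcal F$. Inequalities (12) and (11) give the two claims.

Replacing $\Phi_k$ by $|\Phi_k|$ leaves the losses of members of $\mathcal H$ unchanged and cannot decrease any other loss. This proves the last statement of Theorem 4. ∎

### A.5 Proof of Corollary 3

By Theorem 2 it suffices to show that $\delta_1(M)\asymp1/M$ and, for $K\ge2$,
$$M^{-\frac2{K+1}-o(1)}\le\delta_K(M)\le M^{-\frac2{2K-1}+o(1)}.$$
For the upper bounds we may assume $\delta\le1$, by shrinking the vectors.

**One gap.** If $|\lambda^l-\lambda^i|\le\delta/2$, then $j_{u_i,w_i}(\theta_l)\ge\delta/2$. The penalties of a $\delta$-system are therefore $\delta/2$-separated. Together with (7), this gives $\delta_1(M)\asymp1/M$.

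**The upper bound for $K\ge2$.** We use the following result.

> **Theorem** (Cohen, Pohoata and Zakharov [17, Corollary 1.2]). For every $\eta>0$ there is $C_\eta$ with the following property. Given $n\ge2$ points $p_i\in[0,1]^2$ and lines $\ell_i\ni p_i$, there are $l\ne i$ with $\operatorname{dist}(p_l,\ell_i)\le C_\eta n^{-2/3+\eta}$.

Take a $\delta$-system of size $M$. By pigeonholing, keep at least $cM\delta^{K-2}$ penalties whose last $K-2$ coordinates lie in a set of diameter at most $\delta/16$. Let $p_i$ consist of the first two coordinates of $\lambda^i$.

The affine function $\lambda\mapsto\langle u_i+w_i,\theta(\lambda)\rangle$ vanishes at $\lambda^i$. It therefore vanishes on some line $\tilde\ell_i$ through $\lambda^i$ parallel to the plane of the first two coordinates. Let $\ell_i$ be the projection of this line to that plane.

Along $\tilde\ell_i$, the function $a_i(\lambda)=\langle u_i,\theta(\lambda)\rangle$ has absolute slope $\delta/r_i$ for some $r_i\in[\delta,\infty]$. Also $a_i(\lambda^i)=\delta$.

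Suppose that $l\ne i$ and $\operatorname{dist}(p_l,\ell_i)\le\delta/16$. Let $\lambda'\in\tilde\ell_i$ project to the foot of the perpendicular from $p_l$, so that $|\lambda^l-\lambda'|\le\delta/8$. If $|a_i(\lambda')|\ge\delta/2$, then $j_{u_i,w_i}(\theta_l)\ge3\delta/8$, which is not allowed. Thus $r_i$ is finite and $r_i/2<|\lambda'-\lambda^i|<3r_i/2$. It follows that
$$r_i/2<|p_l-p_i|<2r_i.\tag{13}$$

We pass to a subset in which (13) is impossible. Split the indices into the class $r_i\ge4$ and $O(\log(8/\delta))$ classes of the form $r\le r_i<2r$, and keep the largest class.

- If $r_i\ge4$, then (13) cannot hold in the unit square.
- Otherwise, tile the plane by squares of side $r/4$ and colour them periodically modulo 17 in each coordinate. Keep the most frequent colour. Any two remaining points are at distance less than $r/2$ or at least $4r$, which excludes (13).

We are left with $n\ge cM\delta^{K-2}/\log(8/\delta)$ pairs, with $\operatorname{dist}(p_l,\ell_i)>\delta/16$ for all $l\ne i$. The quoted theorem gives $n\le\delta^{-3/2-o(1)}$. Hence $M\le\delta^{-(K-1/2)-o(1)}$, as required.

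**The lower bound for $K\ge2$.** We follow Pohoata's planar construction [18], with a paraboloid in place of the parabola.

Let $\mathcal O\subset\mathbb R$ be the ring of integers of a totally real number field of degree $D$. The fields $\mathbb Q(\cos(2\pi/q))$, with $q$ prime, provide arbitrarily large degrees. Constants below may depend on $D$.

Let $\mathcal O(R)$ be the set of elements whose conjugates all have absolute value at most $R$. Under the Minkowski embedding, $\mathcal O$ is a lattice of rank $D$, and its trace-zero elements form a lattice of rank $D-1$. So there are at least $cR^{D(K+1)-2}$ points
$$(x,y),\qquad x\in\mathcal O(R)^{K-1},\quad y=\sum_kx_k^2+a,\quad a\in\mathcal O(R^2),\quad\operatorname{Tr}a=0.$$

Attach to $(x,y)$ the affine function $(x',y')\mapsto y'-y-2\langle x,x'-x\rangle$. It vanishes at $(x,y)$. At any other point of the set, its value is
$$\zeta=\sum_k(x'_k-x_k)^2+a'-a.$$
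If $x'\ne x$, then $\operatorname{Tr}\zeta>0$. If $x'=x$, then $\zeta=a'-a\ne0$. So $\zeta$ is a nonzero algebraic integer, and its conjugates have absolute value at most $4KR^2$. Its norm is a nonzero integer, which gives $|\zeta|\ge(4KR^2)^{1-D}$.

Map the points into $\Lambda$ by
$$\lambda=\Big(\frac12+\frac x{2R},\ \frac12+\frac y{2KR^2}\Big).$$
After division by $CR^2$, the $i$th affine function has the form $\langle v_i,\theta(\lambda)\rangle$ with $|v_i|\le1/2$. For $\delta=cR^{-2D}\le1/2$, we have
$$\langle v_i,\theta_i\rangle=0,\qquad|\langle v_i,\theta_l\rangle|\ge\delta\quad(l\ne i).$$

Put $u_i=v_i+(\delta,0,\dots,0)$ and $w_i=v_i-(\delta,0,\dots,0)$. Then $j_{u_i,w_i}(\theta_l)=0$ for $l\ne i$, so these triples form a $\delta$-system. Therefore
$$\delta_K(M)\ge cM^{-2D/(D(K+1)-2)}.$$
Since $D$ can be arbitrarily large, the lower bound follows. ∎
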